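# A Short Proof of Exponential Teachability in Cross-Space Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main result of Liu et al. (2018): a teacher that can only query a linear gradient learner, and does not share its features, can guide it to accuracy $\epsilon$ with $O(\log\frac1\epsilon)$ training examples. Our teacher uses one label and one scale throughout, and its analysis is a single descent inequality. The theorems for exact and approximate recovery of the learner both follow, as do the combination-based and rescalable pool-based versions. The argument also supplies the uniform contraction factor that the original proof takes for granted.

## 1. Introduction

In machine teaching (Zhu, 2015), a teacher who knows a target model designs the training data of a learner. In the iterative version (Liu et al., 2017), the learner takes one gradient step per example. Liu et al. (2018) study the *cross-space* case, in which the learner sees examples through an unknown linear map and the teacher must estimate the learner's state from exams. Their main result is exponential teachability. It is stated in their Section 5.1 as two theorems, one for exact estimates and one for approximate estimates.

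Their proof expands the squared error in the teacher's space and compares the learner's gradient with the gradient predicted by the teacher. This gives a five-term error decomposition. In the approximate case, the terms are bounded separately, estimated errors are converted to true errors, and an inhomogeneous recursion is unrolled.

Three observations remove these steps.

1. **The gradient need not be predicted.** At the target, the hypothesis of the theorems says that some label gives the loss a nonzero slope at prediction $0$. All short examples with that label produce nearly this slope.
2. **The unknown map cancels.** If error is measured in the learner's space, the map disappears from the cross term.
3. **Absolute error is relative error until the goal is reached.** While the learner is more than $\epsilon$ from the target, an exam of accuracy $\lambda\epsilon$ has relative error at most $\lambda$.

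What remains is the single calculation (5) in Appendix A.1.

## 2. Related Work

Teaching with a multiple of the parameter error is due to Liu et al. (2017), and exams to Liu et al. (2018). The strategy closest to ours is the poisoning attack of Wang et al. (2019). It uses a constant label and adaptive scales against a fully observed logistic learner in a shared feature space. Yeo et al. (2019) allow noisy observations for the square loss, also in a shared space. Liu et al. (2021) prove exponential teachability by label synthesis under interpolation and convexity assumptions. We know of no proof of the general cross-space theorems other than the original one.

Our descent calculation is the classical one for gradient descent with relative error (Polyak, 1987; see also de Klerk et al., 2017). Our contribution is the reduction of cross-space teaching to that calculation. The supplementary arguments borrow binary search for halfspaces (Chen et al., 2017), the greedy projection of matching pursuit (Mallat & Zhang, 1993), and confidence boosting by repetition (Nemirovski & Yudin, 1983). We prove everything that we use from these sources.

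## 3. Cross-Space Iterative Machine Teaching

We work in the model of Liu et al. (2018).

**Teacher.** The teacher holds a target $v^*\in\mathbb R^d$. In synthesis-based teaching it may provide any $x\in\mathcal X=\{x:\|x\|\le R\}$ with any label $y\in\mathcal Y$.

**Representation.** The learner sees $x$ as $\mathcal Gx$, where $\mathcal G$ is an unknown injective linear map. Let $A=\mathcal G^\top\mathcal G$. Its extreme eigenvalues are $0<\sigma_{\min}\le\sigma_{\max}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

**Learner.** Let $\beta(z,y)=\partial_z\ell(z,y)$ be the derivative of the loss. A convex loss may have kinks, at which the learner uses any subgradient. With learning rate $\eta>0$, the update is
$$w^{t+1}=w^t-\eta\,\beta(\langle w^t,\mathcal Gx\rangle,y)\,\mathcal Gx .$$
In terms of $u_t=\mathcal G^\top w^t$ and the error $e_t=u_t-v^*$, it reads
$$e_{t+1}=e_t-\eta\,\beta(\langle u_t,x\rangle,y)\,Ax. \tag{1}$$

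**Interaction.** A query $x$ is answered by $F(\langle u_t,x\rangle)$ for a known function $F$, and causes no update. An *exam* is a series of queries from which the teacher forms an estimate $v^t$ of $u_t$.

**Teachability condition.** For a set $\Omega\ni v^*$ and $0\le\lambda<1$, the hypothesis of Liu et al. (2018) is the following.

> **C$(\Omega,\lambda)$.** For each $v\in\Omega$ there are $\gamma\ne0$ and $y\in\mathcal Y$ at which the derivative satisfies
> $$0<\gamma\,\beta\big(\langle v,\gamma(v-v^*)\rangle,y\big)<\frac{2(1-\lambda)\sigma_{\min}}{\eta\,\sigma_{\max}^2}.$$

Setting $v=v^*$ gives a label $y_0$ with $b:=\beta(0,y_0)\neq0$. We work with the condition
$$b\neq 0\quad\text{and}\quad \beta(z,y_0)\to b\ \text{ as } z\to0. \tag{2}$$

The limit is automatic for an $L$-smooth loss, that is, when $\beta(\cdot,y)$ is $L$-Lipschitz on an interval around $0$ containing the possible predictions. It is also automatic for a convex loss, since subgradients are continuous at a point of differentiability. The remaining case, a differentiable loss with discontinuous derivative, arises only in Theorem 3 and is treated in Appendix A.2.

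## 4. The Fixed-Scale Teaching Algorithm

### 4.1. General Algorithm

Assume (2), and fix a positive number $B\ge\sqrt\kappa\,\|e_0\|$. Choose $\gamma$ with $\gamma b>0$ so small that, for all $\|e\|\le B$ and $\|p\|\le 2B$,
$$\|\gamma p\|\le R,\qquad c:=\frac{\eta\gamma b}{2}\ \le\ \eta\gamma\,\beta\big(\langle v^*+e,\gamma p\rangle,y_0\big)\ \le\ \frac1{\sigma_{\max}}. \tag{3}$$
This is possible because the first argument of $\beta$ tends to $0$ uniformly as $\gamma\to0$.

> **Algorithm 1: The fixed-scale teacher.** For $t=0,1,\dots,T-1$:
> 1. Hold an exam to obtain $v^t$, and set $p_t=v^t-v^*$.
> 2. Provide $(\gamma p_t,y_0)$. If $\gamma p_t\notin\mathcal X$, provide $(0,y_0)$ instead.

The choice of $\gamma$ needs only a bound on the initial error and bounds on the two eigenvalues, which already appear in the teachability condition. It does not depend on $\epsilon$.

### 4.2. Least Squares, Logistic and Support Vector Learners

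Take $y_0=-1$. Near $0$, the function $\beta(z,y_0)$ equals $1+z$ for the square loss, $1/(1+\exp(-z))$ for the logistic loss, and $1$ for the hinge loss. In each case $\beta/b\in[\frac12,2]$ for $|z|\le\frac12$. Hence (3) holds with
$$\gamma=\min\Big\{\frac R{2B},\ \frac1{4B(B+\|v^*\|)},\ \frac1{2\eta b\,\sigma_{\max}}\Big\}.$$

## 5. Theoretical Results

**Definition 1** (Liu et al., 2018). The learner achieves an *$\epsilon$-approximation* when $\|e_t\|\le\epsilon$. The pair $(\ell,\mathcal G)$ is *exponentially teachable* (ET) if this takes $\mathrm{poly}(\log\frac1\epsilon)$ teaching and query samples in total.

Asymptotic notation refers to $\epsilon\to0$ on a fixed teaching problem. Proofs are in Appendix A, and they rest on one lemma.

**Lemma 2.** *Assume (2), choose $\gamma$ as in (3), and let $0\le\lambda<1$. Suppose that for all $t<n$ the learner receives $(\gamma p_t,y_0)$, where $p_t$ is any vector with*
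$$\|p_t-e_t\|\le\lambda\|e_t\|.$$
*Then all these examples have norm at most $R$, and*
$$\|e_n\|\le Bq^{n/2},\qquad q:=1-c\,\sigma_{\min}(1-\lambda^2)\in[\tfrac12,1).$$

We may assume $\epsilon<B$. We take
$$T=\Big\lceil\frac{2\log(B/\epsilon)}{\log(1/q)}\Big\rceil=O\Big(\log\frac1\epsilon\Big),\qquad\text{so that } Bq^{T/2}\le\epsilon. \tag{4}$$

### 5.1. Synthesis-Based Active Teaching

The next two theorems are the main result of Liu et al. (2018).

**Theorem 3 (exact recovery).** *Assume C$(\mathbb R^d,0)$, and suppose that an exam of $m$ queries determines $u_t$. Then $(\ell,\mathcal G)$ is ET, and $O((m+1)\log\frac1\epsilon)$ samples suffice.*

**Theorem 4 (approximate recovery).** *Let $\ell$ be $L$-smooth, and assume C$(\Omega,\lambda)$ for a compact $\Omega\ni v^*$ and some $0<\lambda<1$. Suppose that, whatever the history, an exam of $m(\zeta,\delta)$ queries gives $\|v^t-u_t\|\le\zeta$ with probability at least $1-\delta$. Then, with probability at least $1-\delta$, the learner achieves an $\epsilon$-approximation within*
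$$O\Big(\log\frac1\epsilon\,\Big(1+m\Big(\lambda\epsilon,\frac{\delta}{\log\frac1\epsilon}\Big)\Big)\Big)$$
*samples. In particular, $(\ell,\mathcal G)$ is ET if this value of $m$ is polylogarithmic in $\frac1\epsilon$.*

The original statement also requires $\lambda<\kappa/\sqrt2$, which we do not need. The usual kinds of feedback give the following query counts.

**Corollary 5.** *Assume (2). Then $O(\log\frac1\epsilon)$ teaching samples suffice, with no probability of failure, when each iteration uses:*

- *the same $d$ queries, if $F$ is injective;*
- *the same $2d$ queries, if $F(z)=\max(0,z)$;*
- *$O(d\log\frac d\epsilon)$ queries, if $F=\mathrm{sign}$ and the teacher knows $\|u_t\|$.*

### 5.2. Combination-Based Active Teaching

Here examples and queries lie in the span $S$ of a finite set $\mathcal D$ of nonzero vectors, and $v^*\in S$. As in Liu et al. (2018), parameters are measured by $\|v\|_{\mathcal D}=\|Pv\|$, where $P$ is the orthogonal projection onto $S$.

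**Corollary 6.** *The results above hold for combination-based teaching, with $\|\cdot\|_{\mathcal D}$ in place of $\|\cdot\|$ and $\mathrm{rank}(\mathcal D)$ in place of $d$.*

### 5.3. Rescalable Pool-Based Active Teaching

Now every example and query must be a multiple of a single element of $\mathcal D$, with norm at most $R$.

**Corollary 7.** *Assume (2), $v^*\in S$, and that $F$ is injective. Then the teacher achieves $\|e_t\|_{\mathcal D}\le\epsilon$ with $O(\log\frac1\epsilon)$ teaching samples, using the same $\mathrm{rank}(\mathcal D)$ queries in each iteration.*

## 6. Discussions and Extensions

**The hypothesis at the target is essential.** We use the teachability condition only at $v=v^*$. If that point is excluded, Theorem 3 becomes false. Take $d=1$, $\mathcal G=\eta=R=1$, $v^*=0$, $u_0=\frac12$ and $\ell(z,y)=z^4/4$. At every $v\ne0$ the condition reads $0<\gamma^4v^6<2$, which holds for small $\gamma$. However, every example gives $u_{t+1}\in[u_t-u_t^3,u_t]$. Thus $1/u_{t+1}\le1/u_t+1$, and $u_t\ge1/(t+2)$ under every teacher.

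**Other admissible examples.** The original proof lets $\gamma$ and $y$ vary, and treats the inequalities in the teachability condition as uniform in $v$. If this is granted, that teacher also has a short analysis, which needs no hypothesis at $v^*$.

Suppose that $x_t=\gamma_tp_t\in\mathcal X$, and that $\hat a_t=\eta\gamma_t\beta(\langle v^t,x_t\rangle,y_t)$ stays in a compact set $J\subset(0,2/\sigma_{\max})$. By (1),
$$e_{t+1}=(I-\hat a_tA)e_t-\hat a_tA(v^t-u_t)-\eta\big[\beta(\langle u_t,x_t\rangle,y_t)-\beta(\langle v^t,x_t\rangle,y_t)\big]Ax_t .$$
For an $L$-smooth loss and exams of accuracy $\zeta$, the triangle inequality gives
$$\|e_{t+1}\|\le r\|e_t\|+(2+\eta LR^2\sigma_{\max})\zeta,\qquad r=\max_{a\in J}\|I-aA\|<1 .$$
Hence $\|e_t\|\le r^t\|e_0\|+O(\zeta)$. Since $\|I-aA\|^2\le1-2a\sigma_{\min}+a^2\sigma_{\max}^2$, this also recovers the explicit rate in the original exact-recovery proof.

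**The teacher can tell when to stop.** In Theorem 4, use exams of accuracy $\lambda\epsilon/3$ and failure probability $\delta/T$. Stop as soon as $\|p_t\|\le2\epsilon/3$, or at time $T$. Suppose that all exams succeed. An early stop gives $\|e_t\|\le\epsilon$. Before any stop, $\|e_t\|>\epsilon/3$, so Lemma 2 applies, and a run that reaches time $T$ has $\|e_T\|\le\epsilon$. The *final* model is therefore an $\epsilon$-approximation with probability at least $1-\delta$.

## 7. Conclusions and Open Problems

Short examples with a fixed label turn cross-space teaching into gradient descent with relative error on a quadratic. Exact exams, approximate exams and restricted pools differ only in the source of that error.

**Best constants.** Our scale $\gamma$ is conservative, and the constant in (4) grows with $B$. We have not optimized this dependence.

**Sign feedback with a pool.** The bisection in Corollary 5 needs synthesized queries. It does not settle the pool-based question with one-bit feedback raised by Liu et al. (2018).

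# Appendix

## A. Details of the Proofs

### A.1. The Descent Inequality

**Proof of Lemma 2.** Taking $p=0$ in (3) gives $2c\le1/\sigma_{\max}$, so $q\in[\frac12,1)$. Put
$$\Phi_t=\langle e_t,A^{-1}e_t\rangle,\qquad\text{so that}\qquad \sigma_{\min}\Phi_t\le\|e_t\|^2\le\sigma_{\max}\Phi_t .$$
(This is the squared distance from $w^t$ to $\{w:\mathcal G^\top w=v^*\}$.) Since $\sigma_{\max}\Phi_0\le B^2$, it suffices to prove $\Phi_t\le q^t\Phi_0$ for $t\le n$.

Suppose this holds at some $t<n$. Then $\|e_t\|\le B$ and $\|p_t\|\le2B$. By (1) and (3), the example has norm at most $R$, and
$$e_{t+1}=e_t-aAp_t\qquad\text{for some } a\in[c,1/\sigma_{\max}].$$
Using $a\langle p_t,Ap_t\rangle\le\|p_t\|^2$ and completing the square,
$$
\begin{aligned}
\Phi_{t+1}&=\Phi_t-2a\langle e_t,p_t\rangle+a^2\langle p_t,Ap_t\rangle\\
&\le\Phi_t-a\big(\|e_t\|^2-\|p_t-e_t\|^2\big)\\
&\le\Phi_t-c(1-\lambda^2)\|e_t\|^2\ \le\ q\,\Phi_t .
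\end{aligned}\tag{5}
$$
This completes the induction. ∎

### A.2. Exact Recovery

**Proof of Theorem 3.** Algorithm 1 has $p_t=e_t$. Under (2), Lemma 2 with $\lambda=0$ gives $\|e_T\|\le\epsilon$ after $(m+1)T$ samples.

This covers all convex and all continuously differentiable losses. For a loss that is merely differentiable, the teacher computes $z=\gamma\langle u_t,e_t\rangle$. By the mean value theorem it can choose $s\in[\frac12,1]$ with
$$\beta(sz,y_0)=\frac{\ell(z,y_0)-\ell(z/2,y_0)}{z/2},$$
taking $s=1$ if $z=0$. It then provides $(s\gamma e_t,y_0)$. The quotient tends to $b$ as $z\to0$. For small $\gamma$, the step $a=\eta s\gamma\beta(sz,y_0)$ therefore lies in $[c/2,1/\sigma_{\max}]$ whenever $\|e_t\|\le B$. The induction in A.1 applies with $c/2$ in place of $c$. ∎

### A.3. Approximate Recovery

**Proof of Theorem 4.** Condition (2) holds by Section 3. Run Algorithm 1 with exams of accuracy $\lambda\epsilon$ and failure probability $\delta/T$. With probability at least $1-\delta$, all of them succeed. In that event, either $\|e_t\|\le\epsilon$ for some $t<T$, or
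$$\|p_t-e_t\|=\|v^t-u_t\|\le\lambda\epsilon\le\lambda\|e_t\|\qquad\text{for all }t<T.$$
In the second case, Lemma 2 gives $\|e_T\|\le\epsilon$. The number of samples is at most
$$T\big(1+m(\lambda\epsilon,\delta/T)\big),\qquad T=O(\log\tfrac1\epsilon).$$

The original proof also ends with $\delta/T$ inside $m$, and drops the constant factor in $T$. Under that convention the proof is complete.

*The constant inside $m$.* To obtain $\delta'=\delta/\log\frac1\epsilon$ literally, for an arbitrary function $m$, fix $k\ge3$ with $\lambda'=\lambda(1+6/k)<1$ and define $T$ using $\lambda'$. Repeat each exam $k$ times with accuracy $\zeta=\lambda\epsilon$ and failure probability $\delta'$. The probability that some iteration has two failures is at most $Tk^2\delta'^2$, which is at most $\delta$ for small $\epsilon$.

Otherwise, in each iteration pick an estimate within $2\zeta$ of another one. It is within $3\zeta$ of $u_t$. Average all estimates within $4\zeta$ of it. These include every successful estimate and at most one other, whose error is at most $7\zeta$. The average thus has error at most $(1+6/k)\zeta=\lambda'\epsilon$. The first paragraph now applies with $\lambda'$, and uses $T(1+k\,m(\lambda\epsilon,\delta'))$ samples. ∎

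### A.4. Construction of the Exams

**Proof of Corollary 5.** If $F$ is injective, the answers on a basis determine $u=u_t$. For $F(z)=\max(0,z)$, query a basis and its negatives, and use $z=F(z)-F(-z)$. In both cases, apply Lemma 2 with $\lambda=0$.

For sign feedback, queries can be scaled into $\mathcal X$ without changing their answers. Since $\|u\|$ is known, we may assume $u\ne0$. Query an orthonormal basis $f_1,\dots,f_d$, and flip its vectors so that all coordinates $\alpha_j=\langle u,f_j\rangle$ are nonnegative. With $d-1$ queries of the form $f_i-f_j$, find a largest coordinate, say $\alpha_1>0$.

The query $f_j-sf_1$ compares $\alpha_j/\alpha_1\in[0,1]$ with $s$. Hence $k$ bisections per coordinate give a vector $h$ with first coordinate $1$ and $\|h-u/\alpha_1\|\le\sqrt d\,2^{-k}$. Both vectors have norm at least $1$. On such vectors, normalization is the projection onto the unit ball, and so is $1$-Lipschitz. Therefore
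$$\Big\|\,\|u\|\frac h{\|h\|}-u\Big\|\le\|u\|\sqrt d\,2^{-k}.$$

Use the stopping rule of Section 6 with $\lambda=\frac12$. Lemma 2 gives $\|u_t\|\le B+\|v^*\|$ at every exam, so $k=O(\log\frac d\epsilon)$ achieves the required accuracy $\epsilon/6$. ∎

### A.5. Extension to Combination-Based and Pool-Based Teaching

**Proof of Corollary 6.** The restriction of $\mathcal G$ to $S$ is injective and has adjoint $P\mathcal G^\top$. Combination-based teaching is exactly synthesis-based teaching for this map, with $u_t=P\mathcal G^\top w^t$. ∎

**Proof of Corollary 7.** Work in $S$ as above. Querying a rescaled basis of $S$ taken from $\mathcal D$ determines $e_t$. Since $\mathcal D$ spans $S$, compactness gives
$$V:=\min_{e\in S,\ \|e\|=1}\ \max_{x\in\mathcal D}\frac{|\langle e,x\rangle|}{\|x\|}>0 .$$
Let $p_t$ be the longest orthogonal projection of $e_t$ onto a line $\mathbb Rx$ with $x\in\mathcal D$. Then $\gamma p_t$ is a multiple of a pool element, and
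$$\|p_t-e_t\|^2=\|e_t\|^2-\|p_t\|^2\le(1-V^2)\|e_t\|^2 .$$
Apply Lemma 2 with $\lambda=\sqrt{1-V^2}$. ∎
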